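\documentclass[draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KC}{\mathrm{Cap}}
\newcommand{\cell}{\mathrm{cell}}

\begin{document}
\title{A Sharp Data-Volume Threshold for Knowledge-aided Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In knowledge-aided federated learning (KFL), devices with different, independently initialized models cooperate by exchanging class means of their features. Existing analyses bound the training loss and leave open whether a device gains anything over learning alone. We answer this question with a sharp threshold. Consider inputs that are uniform on the sphere in $\R^d$, an arbitrary labeling rule with $C$ balanced classes, and a device that holds $n$ samples from any $m\ge2$ of the classes. If $n\le(1-\delta)d\log_C d$, then one stand-alone learner, given an arbitrarily small fraction of extra data, asymptotically matches every KFL scheme on every task. This holds for any number of devices and rounds, any aggregation rule, and any energy budget. If $n\ge(1+\delta)d\log_C d$, then there are tasks on which knowledge exchange attains vanishing error while stand-alone learning stays at chance level. More precisely, for $d\ll n\ll d^2$ an unlimited federation is worth at most $o(n)+C^{(1+o(1))n/d}$ additional local samples, and the exponent is attained. The same threshold governs the uplink: the most that a device can upload about its task is $(n\ln C-d\ln d)_++o(n)$ nats. The results are information-theoretic. The converse covers gradient-trained networks of any size whose first layer is dense and isotropically initialized.
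\end{abstract}

\section{Introduction}
A device joins federated learning (FL) because its own dataset is too small \cite{fedavg}. Model aggregation lets it benefit from the data of others, at the price of a common architecture and large messages. The knowledge-aided FL (KFL) framework of Chen, Yi, Liu, and Nallanathan \cite{kfl} removes both costs. Each device builds its own model and uploads one mean feature vector per class, and the server schedules as much data as the energy budgets allow. Two questions about this design are unanswered.
1) \emph{Value of the Downlink:} Can the aggregated knowledge give a device a test accuracy that it could not reach alone?
2) \emph{Value of the Uplink:} How much information about the task can a device with a given data volume contribute?
This paper answers both for a class of high-dimensional tasks with unrestricted decision boundaries.

\subsection{Related Works}
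Class means are also exchanged in FedProto \cite{fedproto}. Later methods train the global prototypes at the server \cite{fedtgp} or align the relations between classes \cite{wu,fedtopo}. The convergence theorems in \cite{kfl,fedproto} concern training losses, which a device can reduce without communicating. Limitations of particular distillation protocols were found in \cite{afonin} for kernel regression.

Ng \cite{ng} observed that gradient training from an isotropic initialization performs equally well on all rotations of a task. This observation has given sample lower bounds for specific targets \cite{ng,warmuth,lza} and computational lower bounds \cite{abbe}. We use the same symmetry, but such lower bounds cannot settle the questions above, because a task may be hard both with and without a federation. What is needed is one stand-alone learner that matches the best federation on each task. The closest results of that form concern discrete distribution estimation, where a single estimator competes with an oracle that knows the distribution up to relabeling \cite{os,vv}. There the oracle's advantage vanishes as the sample grows. In our problem it vanishes below a critical sample size and is as large as possible above it.

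\subsection{Motivations and Contributions}
Independently initialized models share no coordinate system for their inputs. A federation can tell a device what the decision rule looks like, but the device must orient that rule with its own samples. Suppose the rule is a table with $M$ entries, indexed by one linear projection of the input. Locating the projection well enough to read the table costs about $d\ln M$ nats, and $n$ labeled samples supply at most $n\ln C$ nats. The largest usable table therefore has about $C^{n/d}$ entries. The device can fill in such a table by itself unless $C^{n/d}$ exceeds $n$. We prove that no task can exploit a federation better than this example does. Our contributions are as follows:
\begin{itemize}
\item We construct a stand-alone learner that matches every KFL scheme on every task, using $o(n)+C^{(1+o(1))n/d}$ additional samples when $d\ll n\ll d^2$ (Theorem~\ref{thm:converse}). No smoothness or low-dimensional structure of the labels is assumed.
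\item We give a scheme with class-mean messages that attains this exponent (Theorem~\ref{thm:achieve}). The worst-case collaboration gain thus jumps from zero to its largest possible value at $n=d\log_C d$, however many classes each device holds (Corollary~\ref{cor:threshold}).
\item We determine, to first order, the information that a device can upload about its task (Theorem~\ref{thm:capacity}). Its first $d\log_C d$ samples contribute a vanishing amount per sample.
\end{itemize}

\subsection{Organization and Notations}
Section~\ref{sec:model} gives the model. Section~\ref{sec:converse} bounds the collaboration gain, and Section~\ref{sec:achieve} presents the matching scheme. Section~\ref{sec:capacity} treats the uplink, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

We write $\KL$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, $\|\cdot\|_F$ for the Frobenius norm, $[m]=\{1,\dots,m\}$, and $(t)_+=\max\{t,0\}$. The variance of a random vector is its mean squared distance from its mean. The group $G=SO(d)$ has Haar probability measure $\mu$. The letters $a$ and $A$ denote small and large positive constants that may change from line to line. They may depend on the accuracy parameters and on the fixed parameters $\kappa,B,m,C$, but not on $d$, the sample sizes, or the task.

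\section{System Model and Learning Mechanism}\label{sec:model}
A server coordinates $K$ devices. Device $k$ holds $D_k$ independent samples from $m$ of the $C$ classes, where $2\le m\le C$. As in \cite{kfl}, it is tested on its own distribution. When discussing one device, we write $n=D_k$ and number its classes by $[m]$. Error always means the probability of misclassifying a fresh sample, averaged over the training.

\subsection{Data Model}
Inputs have unit length. Let $\gamma$ be the uniform probability measure on $\mathcal Z=S^{d-1}\times[m]$. The \emph{task} of a device is the density $f$ of a sample $\zeta=(x,y)$ with respect to $\gamma$. Put $\Ent(f)=\int f\ln f\,d\gamma$.

\begin{ass}\label{ass:data}
The task belongs to the set $\mathcal F$ of probability densities with $\Ent(f)\le\kappa$ and $\|f\|_2\le B$, where $\kappa>0$ and $B\ge1$ are fixed.
\end{ass}

For the main example, let the global inputs be uniform, let the labels follow any rule $P(y|x)$ with balanced classes, and restrict the distribution to $m$ classes. Then $f=C\,P(y|x)\le C$, so Assumption~\ref{ass:data} holds with
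\begin{equation}\label{eq:balanced}
\kappa=\ln C,\qquad B=\sqrt C .
\end{equation}

\subsection{Knowledge-aided Learning Mechanism}
In each round of KFL, a scheduled device takes gradient steps on its classification loss plus a penalty that pulls the features of class $c$ toward a global vector $\Omega_c$. It then uploads its class means, and the server averages them to obtain the next $\Omega_c$. Our converse uses only the following property of this mechanism.

\begin{ass}[Private initialization]\label{ass:init}
The device has a random matrix $W^0$ with $d$ columns such that $W^0Q$ has the same law as $W^0$ for every $Q\in G$. For given tasks, the following three objects are independent: $W^0$, the local dataset, and the collection of all other data and random choices in the network. The messages of the device depend on $W^0$ and on its inputs only through the vectors $W^0x_i$ and the products $\langle x_i,x_j\rangle$. Its prediction at $x$ may also depend on $W^0x$ and $\langle x_i,x\rangle$.
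\end{ass}

A \emph{scheme} is any interactive protocol in which the device under consideration satisfies Assumption~\ref{ass:init}. The other devices, the aggregation rule, the schedule, the channels, the message sizes, and the number of rounds are arbitrary. A \emph{stand-alone learner} is any randomized learning rule that uses only local samples.

\subsection{Problem Formulation}
Let $\pi(Q)f(x,y)=f(Q^\top x,y)$. For a measure $\nu$ on $G$, let $\pi(\nu)=\int\pi(Q)\,d\nu(Q)$. If one Haar rotation is applied to $N$ samples from $f$, their joint density becomes
\begin{equation}
p_f^N(\zeta_1,\dots,\zeta_N)=\int\prod_{i=1}^N\pi(Q)f(\zeta_i)\,d\mu(Q).
\end{equation}
Let $e_n(f)$ be the Bayes error for predicting $y_{n+1}$ from $(\zeta_1,\dots,\zeta_n,x_{n+1})$ under $p_f^{n+1}$. It is nonincreasing in $n$. Define the \emph{knowledge capacity}
\begin{equation}
\KC(n)=\sup_F I(F;\zeta_1,\dots,\zeta_n),
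\end{equation}
where $F$ is a random task with finitely many values in $\mathcal F$ and the samples have density $p_F^n$.

\begin{lem}\label{lem:symmetry}
(a) Assumption~\ref{ass:init} holds for a KFL device whose network reads its input through one dense layer, initialized with its own i.i.d.\ centered Gaussian weights and trained by full-batch or stochastic gradient descent. Momentum and weight decay are allowed, and the later layers are arbitrary.

(b) In every scheme, including one designed for $f$, the error of the device is at least $e_n(f)$.

(c) Let all devices satisfy Assumption~\ref{ass:init}, let their tasks $F_1,\dots,F_K\in\mathcal F$ be random with finitely many values, and let the protocol not depend on the tasks. Then the mutual information between the tasks and the entire transcript is at most $\sum_k\KC(D_k)$.
\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{app:symmetry}.
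\end{proof}

A device with Haar-distributed $W^0$ attains $e_n(f)$ if it is told $f$. It attains $\KC(n)$ by uploading all pairs $(W^0x_i,y_i)$. We measure the \emph{collaboration gain} by
\begin{equation}
\mathcal G(n,N)=\inf_{\mathcal A}\ \sup_{f\in\mathcal F}\ \big[\mathrm{err}(\mathcal A,f)-e_n(f)\big],
\end{equation}
where $\mathcal A$ ranges over stand-alone learners with at most $N$ samples. The task $f\equiv1$ and random guessing show that $0\le\mathcal G\le1-1/m$. Our goal is to determine $\mathcal G$ and $\KC$.

\section{Analysis of the Collaboration Gain}\label{sec:converse}
With $N$ samples, the posterior density of an unknown rotation is at most about $e^{\kappa N}$. We therefore compare tasks in the seminorm
\begin{equation}
\|w\|_{(h)}=\sup\big\{\|\pi(\nu)w\|_1:\ \nu\text{ is a probability measure on }G,\ \nu\le e^{hd}\mu\big\}.
\end{equation}
It is invariant under rotations of $w$ and is at most $\|w\|_1$. For a subspace $V\subseteq\R^d$, let $G_V$ be the group of rotations that fix $V$ pointwise. Let $\Pi_V$ be the orthogonal projection of $L^2(\gamma)$ onto the $G_V$-invariant functions.

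The first lemma shows that a posterior average depends on few directions. Its case $W=\{0\}$ is essentially the spectral bound of Ellis, Kindler, Lifshitz, and Minzer \cite[Thm.~2.1]{eklm}, which is informative for small $h$. We need $h$ of order $\ln d$ and larger.

\begin{lem}\label{lem:directions}
There is an absolute constant $c_0$ with the following property. Let $d\ge10$, $h>0$, $\KL(\nu\|\mu)\le hd$, and $\|\phi\|_2\le1$. For every integer $s\ge1$ there is a subspace $W$ with
\begin{equation}
\dim W\le c_0sh,\qquad \|(I-\Pi_W)\pi(\nu)\phi\|_2^2\le c_0/s .
\end{equation}
\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{app:directions}.
\end{proof}

Counting directions does not bound the gain, since a table of any size fits in one direction. The next lemma counts, with the exact exponent, the tasks that can be told apart up to rotation.

\begin{lem}\label{lem:cover}
For $\eps,\delta\in(0,1)$ there are $a,A$ such that the following holds when $d\ge A$ and $1\le h\le ad$. There are $f_1,\dots,f_J\in\mathcal F$ with $\ln J\le Ae^{(1+\delta)h}$ such that every $f\in\mathcal F$ satisfies $\|\pi(Q)f-f_j\|_{(h)}\le\eps$ for some $Q\in G$ and some $j$.
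\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{app:cover}.
\end{proof}

Two tasks that are close in this seminorm may disagree on most inputs. Nevertheless, one probability model serves all tasks near $f_j$.

\begin{lem}\label{lem:codebook}
For $\eps,\delta\in(0,1)$ there are $a,A$ such that the following holds when $d\ge A$ and $1\le N\le ad^2$. There are probability densities $q_1,\dots,q_J$ on $\mathcal Z^N$ with $\ln J\le Ae^{(1+\delta)\kappa N/d}$ and
\begin{equation}
\min_j\KL(p_f^N\|q_j)\le\eps N\qquad\text{for every }f\in\mathcal F.
\end{equation}
\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{app:codebook}.
\end{proof}

The index $j$ thus captures almost everything useful that a federation can tell the device. The device can find a good index by validation.

\begin{thm}\label{thm:converse}
For $\eps,\delta\in(0,1)$ there are $a,A$ such that the following holds when $d\ge A$ and $1\le n\le ad^2$. There is a stand-alone learner that uses at most
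\begin{equation}\label{eq:exchange}
(1+\delta)n+A\exp\big((1+\delta)\kappa n/d\big)
\end{equation}
samples and has error at most $e_n(f)+\eps$ for every $f\in\mathcal F$. In particular, on every task its error exceeds that of any scheme with $n$ local samples by at most $\eps$.
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:converse}.
\end{proof}

\begin{rem}
The bound \eqref{eq:exchange} does not involve the number of devices, their data volumes, the number of rounds, or the wireless resources. When $n=O(d)$, its second term is a constant.
\end{rem}

\section{A Matching Knowledge Aggregation Scheme}\label{sec:achieve}
\subsection{Table Tasks}
Let $M$ be a multiple of $C$, and fix a unit vector $u_*$. Split $[-1,1]$ into $M$ intervals that are equally likely for $\langle u_*,x\rangle$ when $x$ is uniform. Let $\cell(t)\in[M]$ be the index of the interval containing $t$, and group the intervals into consecutive \emph{blocks} of $C$. A \emph{table} is a map $\tau:[M]\to[C]$ that is a bijection on each block. It defines the balanced labeling rule $y=\tau(\cell(\langle u_*,x\rangle))$, so each resulting local task satisfies Assumption~\ref{ass:data} with \eqref{eq:balanced}. Related oscillating single-index models were studied in \cite{szb}.

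\begin{lem}\label{lem:table}
For $\beta\in(0,1)$ there are $\eta\in(0,1)$, $\Lambda>1$, and $d_0$, depending only on $\beta$ and $C$, with the following property. Let $d\ge d_0$, let $u$ be a unit vector, and let $(x,y)$ be a sample of any device under any table.

(a) If $\|u-u_*\|\le\eta/M$, then $\Pr[\cell(\langle u,x\rangle)\ne\cell(\langle u_*,x\rangle)]\le\beta$.

(b) If $\min_\pm\|u\pm u_*\|\ge\Lambda/M$, then $\Pr[\tau(\cell(\langle u,x\rangle))=y]\le1/C+\beta$.
\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{app:table}.
\end{proof}

\subsection{Knowledge Aggregation and the Threshold}
Let $\mathcal U$ be a maximal $(\eta/M)$-separated subset of the sphere. A volume comparison gives $|\mathcal U|\le(3M/\eta)^d$, and a ball of radius $\Lambda/M$ contains at most $(1+2\Lambda/\eta)^d$ of its points. In Algorithm~\ref{alg:kfl}, each device fits its own projection, and the aggregated class means select the table. The algorithm satisfies Assumption~\ref{ass:init} and uses features of dimension $C$.

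\begin{algorithm}
\caption{Table Selection by Knowledge Aggregation}\label{alg:kfl}
\begin{algorithmic}[1]
\STATE Each device $k$ draws $W_k^0\sim\mu$ and holds out one of its $n$ samples.
\FOR{each table $\tau$, in a round of its own,}
\STATE Device $k$ chooses $u_{k,\tau}\in\mathcal U$ to minimize the error of $x\mapsto\tau(\cell(\langle u,W_k^0x\rangle))$ on its other $n-1$ samples. Its feature vector is the one-hot encoding of this prediction.
\STATE Device $k$ uploads the feature of its held-out sample as its knowledge of that sample's class.
\STATE The server averages the $K_c$ uploads of class $c$ into $\Omega_c$ and gives $\tau$ the score $\sum_cK_c[\Omega_c]_c/K$.
\ENDFOR
\STATE The server announces a table of highest score. Each device keeps the classifier from that round.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:achieve}
For $\eps,\delta\in(0,1)$ there are $\eta$ and $A$ such that the following holds when $d\ge A$ and $n\ge Ad$. Let $M$ be the largest multiple of $C$ not exceeding $C^{(1-\delta/2)n/d}$.

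(a) If $K\ge AM$, then for every table and every assignment of $m$ classes to each device, the error of Algorithm~\ref{alg:kfl}, averaged over the devices, is at most $\eps$.

(b) Every stand-alone learner with at most $C^{(1-\delta)n/d}$ samples has error at least $1-1/m-\eps$ for some table.
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:achieve}.
\end{proof}

\begin{cor}\label{cor:threshold}
Assume \eqref{eq:balanced}, fix $\rho>0$, and let $n,d\to\infty$. Then
\begin{equation}
\mathcal G\big(n,(1+\rho)n\big)\longrightarrow
\begin{cases}
0,&\text{if }\limsup\ n/(d\log_Cd)<1,\\
1-1/m,&\text{if }\liminf\ n/(d\log_Cd)>1.
\end{cases}
\end{equation}
\end{cor}
\begin{proof}
In the first case, take $\delta<\rho$ small. The second term of \eqref{eq:exchange} is bounded if $n\le d$ and is $o(d)$ otherwise. It is therefore $o(n)$, and Theorem~\ref{thm:converse} applies. In the second case, eventually $(1+\rho)n\le C^{(1-\delta)n/d}$ for small $\delta$. Give all devices the same classes. Theorem~\ref{thm:achieve}(a) and Lemma~\ref{lem:symmetry}(b) yield $e_n(f)\le\eps$ for all table tasks, and Theorem~\ref{thm:achieve}(b) finishes the proof.
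\end{proof}

\begin{rem}
The threshold does not depend on the non-IID degree $m$. It is caused by private initialization. If the devices could use common input coordinates, one sample on each of $K\gg M$ devices would suffice for the same table tasks.
\end{rem}

\section{Knowledge Capacity and Device Scheduling}\label{sec:capacity}
The scheduling objective in \cite{kfl} values a device in proportion to its data volume. The information that the device can supply behaves differently.

\begin{thm}\label{thm:capacity}
As $n,d\to\infty$ at any relative rate, $\KC(n)\le(\kappa n-d\ln d)_++o(n)$. Under \eqref{eq:balanced},
\begin{equation}
\KC(n)=(n\ln C-d\ln d)_++o(n).
\end{equation}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:capacity}.
\end{proof}

\begin{rem}
Under \eqref{eq:balanced} and the conditions of Lemma~\ref{lem:symmetry}(c), device $k$ contributes at most the equivalent of $(D_k-d\log_Cd)_++o(D_k)$ labels, however often it is scheduled. Many devices below the threshold therefore supply a vanishing amount of information per sample, while one device holding their combined data can supply almost $\ln C$ nats per sample. This resembles noncoherent communication \cite{zt}, where part of every coherence block is spent on the unknown channel. Here the block is a local dataset, and $d\log_Cd$ of its samples act as pilots.
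\end{rem}

\section{Conclusion}\label{sec:conclusion}
For privately initialized devices and spherical inputs, the statistical value of knowledge exchange has a sharp threshold at $d\log_Cd$ samples per device. Below it, no scheme asymptotically improves on a stand-alone learner with slightly more data. Above it, knowledge exchange can turn chance-level accuracy into nearly perfect accuracy.

The results have three limits. First, neither the stand-alone learner nor Algorithm~\ref{alg:kfl} is efficient, so we do not determine the gain of gradient-based KFL over gradient-based local training. Second, the constants are large and natural images are not expected to satisfy Assumption~\ref{ass:data} with a moderate $B$, so we make no numerical prediction for the experiments in \cite{kfl}. Third, shared initializations, convolutional first layers, and coordinate-wise optimizers such as Adam generally fall outside Assumption~\ref{ass:init}. Within our data model, a protocol that seeks a statistical gain below the threshold must break that assumption.

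\appendix
\subsection{Proof of Lemma~\ref{lem:symmetry}}\label{app:symmetry}
(a) The local objective and the class means depend on the first layer $W$ and the inputs only through the vectors $Wx_i$. A gradient in $W$ thus has the form $\sum_ib_ix_i^\top$. Here the $b_i$ are determined by those vectors, the labels, the other parameters, the received messages, and the minibatch. By induction, every iterate and every momentum buffer has the form $\alpha W^0+\sum_ib_ix_i^\top$, with coefficients that depend only on the permitted quantities. Multiplying by $x_j$ or by a test input gives the claim.

(b) We follow \cite{ng}. Replacing $(W^0,x_i,x)$ by $(W^0Q^\top,Qx_i,Qx)$ changes no message and no prediction. Take an independent $Q\sim\mu$. Then $W^0Q^\top$ has the law of $W^0$ and is independent of $Q$ and the data. The scheme is now a randomized predictor for samples with density $p_f^{n+1}$, so its error is at least $e_n(f)$.

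(c) Make this replacement at each device, with independent rotations. The transcript becomes a function of the rotated datasets and of independent randomness. These datasets are conditionally independent given the tasks. The information they carry is therefore at most the sum of the individual informations, and data processing gives the claim.

\subsection{Proof of Lemma~\ref{lem:directions}}\label{app:directions}
We use two published facts. First, on a compact Riemannian manifold with Ricci curvature at least $\rho>0$, every law $\nu$ can be coupled to the normalized volume $\mu$ with mean squared distance at most $2\KL(\nu\|\mu)/\rho$ \cite{ov}. With the Frobenius metric, $SO(\ell)$ has Ricci curvature $(\ell-2)/4$ \cite{meckes}. For $\ell\ge5$ there is thus a coupling of $Q\sim\nu$ and $Q'\sim\mu$ with
\begin{equation}\label{eq:transport}
\E\|Q-Q'\|_F^2\le16\,\KL(\nu\|\mu)/\ell .
\end{equation}
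Second, with $|S|=(S^\top S)^{1/2}$, matrices of equal size satisfy \cite{ay}
\begin{equation}\label{eq:ay}
\big\||S|-|S'|\big\|_F\le\sqrt2\,\|S-S'\|_F .
\end{equation}

Let $c=10^{-5}$ and $\ell\ge5$. For a subspace $U\subseteq\R^\ell$, let $\nu_U$ be the law of the restriction $Q|_U$. Call a law $\nu$ on $SO(\ell)$ \emph{spread} if $\KL(\nu_U\|\mu_U)\le c\ell\dim U$ for every $U$. In particular, a spread law has $\KL(\nu\|\mu)\le c\ell^2$. Steps 1--3 prove that, for spread $\nu$ and any continuous orthogonal representation $\pi$,
\begin{equation}\label{eq:gap}
\Var_\nu(\pi(Q)g)\ge\tfrac{c^2}{2}\|g-\Pi g\|^2,
\end{equation}
where $\Pi$ projects onto the invariant vectors.

Both sides of \eqref{eq:gap} add over irreducible components. We may thus assume that $\pi$ is nontrivial, irreducible over $\R$, and finite-dimensional, and that $\|g\|=1$. Suppose \eqref{eq:gap} fails. Then some $Q_0$ satisfies $\E\|\pi(Q)g-\pi(Q_0)g\|^2\le c^2$. Left translation preserves spreadness, so we may assume
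\begin{equation}\label{eq:almost}
\E_\nu\|\pi(Q)g-g\|^2\le c^2 .
\end{equation}

\emph{Step 1: Spread laws move subspaces.} Let $P$ project onto $U$, where $j=\dim U\le\ell/2$. Multiply $Q\sim\nu$ on the right by an independent Haar element of $G_U$. This leaves $QP$ unchanged and gives a law of relative entropy $\KL(\nu_U\|\mu_U)\le c\ell j$. Under $\mu$, the mean of $\|(I-P)QP\|_F^2$ is $j(\ell-j)/\ell\ge j/2$. By \eqref{eq:transport} and the triangle inequality,
\begin{equation}\label{eq:expand}
\E_\nu\|(I-P)QP\|_F^2\ge j\big(2^{-1/2}-4\sqrt c\big)^2\ge j/4 .
\end{equation}

\emph{Step 2: The derivative of the orbit is nearly isotropic.} Let $(X_i)$ be an orthonormal basis of the space $\mathfrak g$ of skew-symmetric matrices, and let $Y_i=d\pi(X_i)$. The Casimir operator $-\sum_iY_i^2$ equals $\lambda I$ for some $\lambda>0$. Define a linear map $S_g$ on $\mathfrak g$ by $S_gX_i=\lambda^{-1/2}Y_ig$. The map $g\mapsto S_g$ is an isometry for the Frobenius norm. Its adjoint
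\[
\mathcal L(S)=-\lambda^{-1/2}\sum\nolimits_iY_iSX_i
\]
has norm at most one and satisfies $\mathcal L(S_g)=g$.

Let $\Gamma=|S_g|$, viewed as a unit tensor in $\mathfrak g\otimes\mathfrak g\subset(\R^\ell)^{\otimes4}$. Since $S_{\pi(Q)g}X=\pi(Q)S_g(Q^\top XQ)$, replacing $g$ by $\pi(Q)g$ replaces $\Gamma$ by $Q^{\otimes4}\Gamma$. Next view $\Gamma$ as a map from $\R^\ell$ to $(\R^\ell)^{\otimes3}$, and let $H$ be its absolute value. Because $\Gamma_{ijkl}=-\Gamma_{jikl}=\Gamma_{klij}$, all four choices of the input factor give the same $H$. Replacing $g$ by $\pi(Q)g$ replaces $H$ by $QHQ^\top$. From \eqref{eq:ay} and \eqref{eq:almost},
\begin{equation}\label{eq:tensors}
\E_\nu\|Q^{\otimes4}\Gamma-\Gamma\|_F^2\le2c^2,\qquad
\E_\nu\|QH-HQ\|_F^2\le4c^2 .
\end{equation}

We now use a Cheeger-type argument, as in \cite{hastings}. Work in an eigenbasis of $H$, with eigenvalues $s_1\ge\dots\ge s_\ell\ge0$ and $\sum_is_i^2=1$. The matrix $w_{il}=\E_\nu Q_{il}^2$ is doubly stochastic. Let $j_0=\lfloor\ell/2\rfloor$. By \eqref{eq:expand}, $\sum_{l\le j<i}w_{il}\ge j/4$ for $j\le j_0$. Hence
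\begin{align*}
\sum_{i\le j_0}(s_i^2-s_{j_0+1}^2)
&=\sum_{j\le j_0}j(s_j^2-s_{j+1}^2)\le4\sum_{l<i}w_{il}(s_l^2-s_i^2)\\
&\le4\Big(\sum_{i,l}w_{il}(s_l-s_i)^2\Big)^{1/2}\Big(\sum_{i,l}w_{il}(s_l+s_i)^2\Big)^{1/2}\le16c,
\end{align*}
where the last step uses \eqref{eq:tensors}. Also $s_{j_0+1}^2\le2/\ell$. For all rotations $Q,Q'$, changing one tensor factor at a time therefore gives
\[
\|Q^{\otimes4}\Gamma-Q'^{\otimes4}\Gamma\|_F^2\le16\|(Q-Q')H\|_F^2\le16\Big(\frac2\ell\|Q-Q'\|_F^2+64c\Big).
\]
Under the coupling \eqref{eq:transport}, the right side has mean at most $1536c$. The Haar mean of $Q'^{\otimes4}\Gamma$ is a symmetric operator on $\mathfrak g$ that commutes with the adjoint action. That action is irreducible for $\ell\ge5$, so the mean equals $bI$ with $0\le b\le(\dim\mathfrak g)^{-1/2}$. Together with \eqref{eq:tensors}, this yields
\begin{equation}\label{eq:flat}
\|\Gamma-bI\|_F\le\sqrt2\,c+\sqrt{1536c}<0.13 .
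\end{equation}

\emph{Step 3: Isotropy contradicts the entropy bound.} Write $S_g=O\Gamma$ with $\|O\|_{\rm op}\le1$. By \eqref{eq:flat}, $\|g-b\mathcal L(O)\|<0.13$. Let $\partial_i$ denote differentiation along $t\mapsto Qe^{tX_i}$. Let $\nu_t$, with density $p_t$, be the evolution of $\nu$ under the heat semigroup generated by $\sum_i\partial_i^2$. Then $\pi(\nu_t)=e^{-\lambda t}\pi(\nu)$.

For $t>0$, the entropy $\KL(\nu_t\|\mu)$ lies in $[0,c\ell^2]$ and has derivative $-\int\|\nabla p_t\|^2/p_t\,d\mu$. So some $t\in(0,1/\lambda]$ satisfies $\int\|\nabla p_t\|^2/p_t\,d\mu\le\lambda c\ell^2$. For a unit vector $g'$, integration by parts gives
\begin{align*}
\langle\pi(\nu_t)\mathcal L(O),g'\rangle
&=\lambda^{-1/2}\int\sum_i\partial_ip_t(Q)\,\langle X_i,O^\top\pi(Q)^\top g'\rangle\,d\mu(Q)\\
&\le\lambda^{-1/2}\int\|\nabla p_t\|\,d\mu\le\ell\sqrt c .
\end{align*}
Since $b\ell\le2$, we get $\|\pi(\nu_t)g\|\le0.13+2\sqrt c<0.14$. But \eqref{eq:almost} gives $\|\pi(\nu_t)g\|\ge e^{-1}(1-c)>0.36$. This contradiction proves \eqref{eq:gap}.

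\emph{Step 4: Restoring spreadness.} We claim that, for every $g\in L^2(\gamma)$, $\theta>0$, and law $\nu'$ on $G$ of finite relative entropy, some subspace $W$ satisfies
\begin{equation}\label{eq:lagrange}
\frac{c^2}2\|g-\Pi_Wg\|_2^2+\frac{\theta cd}4\dim W\le\Var_{\nu'}(\pi(Q)g)+\theta\,\KL(\nu'\|\mu).
\end{equation}
The argument is an entropic form of the density restoration in \cite{glmwz}. We maintain a subspace $V$ and a law $\omega$ on $G_V$, starting from $V=\{0\}$ and $\omega=\nu'$. With $\mu^V$ the Haar measure of $G_V$, consider
\[
\Phi=\Var_\omega(\pi(Q)g)+\theta\,\KL(\omega\|\mu^V)+\tfrac12\theta cd\dim V .
\]
If $\dim V\ge d/2$, stop with $W=\R^d$. Otherwise $\ell=d-\dim V>d/2\ge5$. If $\omega$ is spread on $G_V\cong SO(\ell)$, stop with $W=V$. In both cases the left side of \eqref{eq:lagrange} is at most $\Phi$, by \eqref{eq:gap} in the second case.

In the remaining case, some nonzero $U\subseteq V^\perp$ has $\KL(\omega_U\|\mu^V_U)>\frac12cd\dim U$. Condition on $Q|_U$, which specifies a coset of $G_{V+U}$. On average, the variance does not increase. By the chain rule, the relative entropy, now taken with respect to the uniform law on the coset, decreases on average by $\KL(\omega_U\|\mu^V_U)$. Choose a coset on which the variance plus $\theta$ times the relative entropy is at most its mean. Translate this coset on the left to $G_{V+U}$, and replace $V$ by $V+U$. This does not increase $\Phi$. Since $\dim V$ increases, the procedure stops, and \eqref{eq:lagrange} follows.

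\emph{Step 5: Sampling.} We use the sampling idea of Croot and Sisask \cite{cs}. Let $g=\pi(\nu)\phi$. Draw $Q\sim\mu$ and $Q_1,\dots,Q_s\sim\nu$ independently, and put $Z=(QQ_1,\dots,QQ_s)$. Comparing the conditional law of $Z$ with $\mu^{\otimes s}$ gives $I(Q;Z)\le shd$. The estimate $s^{-1}\sum_i\pi(QQ_i)\phi$ of $\pi(Q)g$ has mean squared error at most $1/s$.

Let $\nu'$ be the posterior of $Q$ given $Z$, and let $\theta=1/(s^2hd)$. The right side of \eqref{eq:lagrange} has mean at most $2/s$, so it is at most $2/s$ for some $Z$. The lemma follows with $c_0=4/c^2$.

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
It suffices to prove the lemma with $5\eps$ in place of $\eps$. Put $L=B^2/\eps$.

\emph{Step 1: Reduction to $O(h)$ coordinates.} For $f\in\mathcal F$, let $g=\min\{f,L\}$. Then $\|f-g\|_1\le\eps$. Start with $V=\{0\}$, and let $w=g-\Pi_Vg$, so that $\|w\|_2\le B$.

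If $\|w\|_{(h)}>\eps$, there are $|\phi|\le1$ and $\nu\le e^{hd}\mu$ with $\langle w,\pi(\nu)\phi\rangle>\eps$. Here we used that inversion preserves $\mu$. Lemma~\ref{lem:directions} with $s=\lceil4c_0B^2/\eps^2\rceil$ gives a subspace $W$ with $\dim W\le c_0sh$ and $\|\Pi_Ww\|_2>\eps/2$. The range of $\Pi_{V+W}$ contains those of $\Pi_V$ and $\Pi_W$, so
\[
\|\Pi_{V+W}g\|_2^2=\|\Pi_Vg\|_2^2+\|\Pi_{V+W}w\|_2^2\ge\|\Pi_Vg\|_2^2+\eps^2/4 .
\]
Replace $V$ by $V+W$ and repeat. After at most $4B^2/\eps^2$ steps, $\|w\|_{(h)}\le\eps$. At that point $\dim V\le r$, where $r\le Ah$ is a positive even integer that does not depend on $f$. By decreasing $a$, we can make $r/d$ and $r^2/(hd)$ as small as we wish.

On the unit sphere, a $G_V$-invariant function depends on $x$ only through its projection onto $V$. For $v:\R^r\times[m]\to\R$, write $\tilde v(x,y)=v(\sqrt d\,x_{1:r},y)$, where $x_{1:r}$ denotes the first $r$ coordinates. We have shown that every $f\in\mathcal F$ has a rotation $Q_f$ and a function $0\le v_f\le L$ with
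\begin{equation}\label{eq:head}
\|\pi(Q_f)f-\tilde v_f\|_{(h)}\le2\eps .
\end{equation}

\emph{Step 2: Limited resolution.} On $\R^r\times[m]$, norms and inner products refer to the standard Gaussian measure times the uniform measure. For an $r\times r$ matrix $R$ with $\|R\|_{\rm op}<1$, let $z,z'$ be jointly Gaussian standard vectors with $\E zz'^\top=R$. Put $T_R\phi(z,y)=\E[\phi(z',y)\mid z]$ and $t=(1+\delta/2)h$. Define
\begin{align*}
\mathcal R&=\{R:\ \|R\|_{\rm op}<1,\ \det(I-R^\top R)\ge e^{-2t}\},\\
\mathcal T&=\{T_R\phi:\ R\in\mathcal R,\ \phi\text{ takes values in }\{-1,1\}\}.
\end{align*}
We claim that, for small $a$ and large $d$, every $|v|\le L$ satisfies
\begin{equation}\label{eq:dual}
\|\tilde v\|_{(h)}^2\le L\sup_{\psi\in\mathcal T}\langle v,\psi\rangle+\eps^2/2 .
\end{equation}

Let $Q,Q'$ be independent with law $\nu\le e^{hd}\mu$. Let $U,U'$ consist of their first $r$ columns, and put $R=U^\top U'$. Then
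\begin{equation}\label{eq:replica}
\|\pi(\nu)\tilde v\|_1^2\le\|\pi(\nu)\tilde v\|_2^2
=\E\int v(\sqrt d\,U^\top x,y)\,v(\sqrt d\,U'^\top x,y)\,d\gamma .
\end{equation}
For fixed $Q$ and Haar-distributed $Q'$, the determinant $\det(I-R^\top R)$ is a Wilks statistic. It is a product of $r$ independent $\mathrm{Beta}(\alpha_i,r/2)$ variables with $\alpha_i=(d-r-i+1)/2$ \cite[Sec.~8.4]{anderson}. Let $\sigma=(1-\delta/8)d/2$ and assume $r\le\delta d/32$. Then $\alpha_i-\sigma\ge\delta d/32$, and so
\[
\E_\mu\det(I-R^\top R)^{-\sigma}=\prod_{i=1}^r\prod_{j=0}^{r/2-1}\frac{\alpha_i+j}{\alpha_i-\sigma+j}\le(16/\delta)^{r^2/2}.
\]
Since $2\sigma t\ge(1+\delta/4)hd$, Markov's inequality and $\nu\le e^{hd}\mu$ give
\[
\Pr[R\notin\mathcal R]\le e^{-\delta hd/4}(16/\delta)^{r^2/2}\le e^{-\delta d/8}.
\]

For $j\le d-4$, the projection of $\sqrt d\,x$ onto a $j$-dimensional subspace is within total variation $2(j+3)/(d-j-3)$ of a standard Gaussian \cite{df}. For $R\in\mathcal R$, the integral in \eqref{eq:replica} is therefore at most $\langle v,T_Rv\rangle+O(L^2r/d)$. Moreover,
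\[
\langle v,T_Rv\rangle\le L\|T_R^*v\|_1\le L\sup_{\psi\in\mathcal T}\langle v,\psi\rangle .
\]
For $R\notin\mathcal R$ the integral is at most $L^2$. This proves \eqref{eq:dual}.

\emph{Step 3: A net for $\mathcal T$.} Let $\xi=\eps^2/(22L^2)$. Fix $R\in\mathcal R$ with singular values $\rho_i$, and let $K_R$ be the density of $(z,z')$ with respect to two independent standard Gaussians. Diagonalizing the covariance shows that, under the joint law,
\[
\ln K_R=-\tfrac12\ln\det(I-R^\top R)+\tfrac12\sum\nolimits_i\rho_i(N_i^2-N_i'^2)
\]
for independent standard normal $N_i,N_i'$. The mean is at most $t$, and the variance is $\sum_i\rho_i^2\le2t$. With $\Theta=\exp(t+\sqrt{2t/\xi})$, Chebyshev's inequality gives $\Pr[K_R>\Theta]\le\xi$.

We apply truncated importance sampling, as in \cite{cd}. Let $\bar K=K_R\mathbf 1\{K_R\le\Theta\}$ and $S=\lceil\Theta/\xi^2\rceil$. For independent standard Gaussian $z_1,\dots,z_S$, put
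\[
\hat T\phi(z,y)=S^{-1}\sum\nolimits_j\bar K(z,z_j)\phi(z_j,y).
\]
The bias has $L^1$ norm at most $\xi$, and the variance at each point is at most $\Theta/S$. Hence $\E\|T_R\phi-\hat T\phi\|_1\le2\xi$, and the error is at most $4\xi$ with probability at least $1/2$.

Take any finite family of functions $T_R\phi$, with sign-valued $\phi$, that are pairwise more than $8\xi$ apart in $L^1$. Some choice of the points $z_j$ has error at most $4\xi$ for at least half of them. The corresponding $\phi$ must have distinct sign patterns on $\{z_j\}\times[m]$. The family thus has at most $2^{mS+1}$ members, and a maximal family is an $8\xi$-net for this $R$.

Next let $R$ vary in $\mathcal R$. The covariance $\Sigma_R$ of $(z,z')$ has smallest eigenvalue $1-\max_i\rho_i\ge e^{-2t}/2$. With $\Delta=\Sigma_R-\Sigma_{R'}$, the two relative entropies between these Gaussians sum to $\frac12\mathrm{tr}(\Sigma_R^{-1}\Delta\Sigma_{R'}^{-1}\Delta)\le4e^{4t}\|R-R'\|_F^2$. By Pinsker's inequality,
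\[
\|T_R\phi-T_{R'}\phi\|_1\le2e^{2t}\|R-R'\|_F .
\]
The set $\mathcal R$ lies in a Frobenius ball of radius $\sqrt r$. It therefore contains a $(\xi e^{-2t}/2)$-net of size at most $(1+4\sqrt r\,e^{2t}/\xi)^{r^2}$. Combining the nets gives a $9\xi$-net $\mathcal T_0\subseteq\mathcal T$ in $L^1$. Since $r\le Ah$ and $\sqrt{2t/\xi}\le\delta h/2+A$,
\[
\ln|\mathcal T_0|\le Ae^{(1+\delta)h}.
\]

\emph{Step 4: Counting tasks.} We use the greedy decomposition of \cite{fk}. Start from $\hat v=0$. While some $\psi\in\pm\mathcal T_0$ has $\langle v_f-\hat v,\psi\rangle>\xi$, add $\xi\psi$ to $\hat v$. Since $|\psi|\le1$, each step lowers $\|v_f-\hat v\|_2^2$ by at least $\xi^2$. The final $\hat v$ thus takes at most $J=(2|\mathcal T_0|+1)^{\lceil L^2/\xi^2\rceil}$ values.

If $f$ and $f'$ give the same $\hat v$, then $\langle v_f-v_{f'},\psi\rangle\le2\xi+9L\xi\le11L\xi$ for all $\psi\in\mathcal T$. By \eqref{eq:dual}, $\|\tilde v_f-\tilde v_{f'}\|_{(h)}\le\eps$. By \eqref{eq:head}, $\|\pi(Q_f)f-\pi(Q_{f'})f'\|_{(h)}\le5\eps$. Choosing one task $\pi(Q_f)f$ for each value of $\hat v$ that occurs completes the proof.

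\subsection{Proof of Lemma~\ref{lem:codebook}}\label{app:codebook}
We first record a continuity bound. For $s>0$ we have $s\ln^2s\le1+s^2$, so $\int_0^s(1+\ln t)^2dt=s(1+\ln^2s)\le(1+s)^2$. The Cauchy--Schwarz inequality gives $|s\ln s-s'\ln s'|\le(1+s+s')\sqrt{|s-s'|}$. Hence densities with $L^2$ norm at most $B$ satisfy
\begin{equation}\label{eq:continuity}
|\Ent(g)-\Ent(g')|\le3B\,\|g-g'\|_1^{1/2}.
\end{equation}

Put $h=\kappa N/d+1$ and $\eps_1=(\eps/(14B))^2$. Take $f_1,\dots,f_J$ from Lemma~\ref{lem:cover} with accuracy $\eps_1$. Fix $j$, and let $\mathcal F_j=\{f\in\mathcal F:\|f-f_j\|_{(h)}\le\eps_1\}$. Let $F$ take finitely many values in $\mathcal F_j$, and let $Q\sim\mu$ be independent of $F$.

We replace samples one at a time, following the Lindeberg method (see \cite{km}). In experiment $i$, the samples are independent given $(F,Q)$. The first $i$ have density $\pi(Q)F$, and the other $N-i$ have density $\pi(Q)f_j$. Let $I_i$ be their mutual information with $F$. Then $I_0=0$, and experiment $N$ has density $p_F^N$ given $F$.

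Let $\mathcal D$ denote all samples but the $i$-th. The law of $(F,Q,\mathcal D)$ is the same in experiments $i-1$ and $i$. Let $\nu$ be the posterior of $Q$ given $(F,\mathcal D)$. Put $g=\pi(\nu)F$ and $g'=\pi(\nu)f_j$, and let $\bar g,\bar g'$ be their conditional means given $\mathcal D$. The chain rule, \eqref{eq:continuity}, and Jensen's inequality give
\begin{equation}\label{eq:hybrid}
\begin{split}
I_i-I_{i-1}&=\E[\Ent(g)-\Ent(\bar g)]-\E[\Ent(g')-\Ent(\bar g')]\\
&\le6B\big(\E\|g-g'\|_1\big)^{1/2}.
\end{split}
\end{equation}

The density of $\nu$ is $\ell(\cdot)/p$, where $\ell(Q)$ is the likelihood of $\mathcal D$ given $(F,Q)$ and $p=\int\ell\,d\mu$. Given $F$, the value of $\ln\ell$ at the true rotation is a sum of $N-1$ independent terms. Each has mean at most $\kappa$ and second moment at most $1+B^2$. Also, $p$ is the conditional density of $\mathcal D$ with respect to a probability measure. Consequently,
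\[
\Pr[\ln\ell(Q)>\kappa N+d/3]\le9N(1+B^2)/d^2,\qquad\Pr[p<e^{-d/3}]\le e^{-d/3}.
\]
For small $a$ and large $d$, these probabilities sum to at most $\eps_1$. So the set where the density of $\nu$ exceeds $e^{hd-d/3}$ has expected $\nu$-mass at most $\eps_1$. Redistribute that mass according to $\mu$. The resulting law $\nu'$ has density at most $e^{hd-d/3}+1\le e^{hd}$, and thus $\|\pi(\nu')(F-f_j)\|_1\le\eps_1$. Since $\|F-f_j\|_1\le2$, we obtain $\E\|g-g'\|_1\le5\eps_1$. Summing \eqref{eq:hybrid} gives $I_N\le6B\sqrt{5\eps_1}\,N\le\eps N$.

Kemperman's theorem \cite{kemperman} states that, if all finitely supported priors on a family of probability measures have mutual information at most $R<\infty$, then some probability measure $q$ satisfies $\KL(p\|q)\le R$ for every member $p$. It gives $q_j$ with $\KL(p_f^N\|q_j)\le\eps N$ for all $f\in\mathcal F_j$. Discarding the singular part of $q_j$ and normalizing preserves this bound, so $q_j$ may be taken to be a density. Finally, every $f\in\mathcal F$ has a rotation in some $\mathcal F_j$, and rotating $f$ does not change $p_f^N$.

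\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
Let $\delta'=\delta/3$ and $N=\lceil(1+\delta')n\rceil$, so that $N/(N-n)\le2/\delta'$. Apply Lemma~\ref{lem:codebook} with parameters $\delta'\eps^2/16$ and $\delta'$. We convert each $q_j$ into a learner by the averaging argument used in \cite{yb}.

Learner $j$ draws a Haar rotation and applies it to all training and test inputs. It draws $i$ uniformly from $\{n,\dots,N-1\}$ and predicts the label $y$ that maximizes the conditional density $q_j(x,y\mid\zeta_1,\dots,\zeta_i)$ of the next sample. The excess error of a plug-in rule is at most the $L^1$ distance between the true and the assumed joint densities. Also $e_i(f)\le e_n(f)$. By Pinsker's inequality and the chain rule, the error of learner $j$ is at most
\[
e_n(f)+\sqrt{2\,\KL(p_f^N\|q_j)/(N-n)} .
\]
For every $f\in\mathcal F$, this is at most $e_n(f)+\eps/2$ for some $j$.

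Run all $J$ learners on the same $N$ samples. Keep the classifier with the smallest error on $n'=\lceil8\ln(2J)/\eps^2\rceil$ further samples. By Hoeffding's maximal inequality, this selection adds at most $\sqrt{2\ln(2J)/n'}\le\eps/2$ to the expected error. Since $(1+\delta')^2\le1+\delta$, the total $N+n'$ is bounded by \eqref{eq:exchange}.

\subsection{Proof of Lemma~\ref{lem:table}}\label{app:table}
For uniform $x$, let $Z=\sqrt d\langle u_*,x\rangle$ and $Z'=\sqrt d\langle u,x\rangle$. Both have the density $\varphi_d(s)\propto(1-s^2/d)^{(d-3)/2}$. For large $d$ this density is unimodal and at most one, and it converges locally uniformly to the Gaussian density. Let $\Phi_d$ be its distribution function.

(a) We have $\E|\Phi_d(Z)-\Phi_d(Z')|\le\E|Z-Z'|\le\eta/M$. The difference therefore exceeds $\sqrt\eta/M$ with probability at most $\sqrt\eta$. The uniform variable $\Phi_d(Z)$ lies within $\sqrt\eta/M$ of a multiple of $1/M$ with probability at most $2\sqrt\eta$. Outside these events the cells agree. The input density of a device is at most $C$, so it suffices to take $3C\sqrt\eta\le\beta$.

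(b) Let $E_c\subset\R$ be the set of values of $Z$ with label $c$. The accuracy in question is at most $C\max_c\Pr[Z\in E_c,Z'\in E_c]$. By the bound of \cite{df} stated in Appendix~\ref{app:cover}, we may treat $(Z,Z')$ as jointly Gaussian at a cost of $O(1/d)$. Given $Z$, the variable $Z'$ then has a normal density $\psi$ with standard deviation
\[
\varsigma=\sqrt{1-\langle u,u_*\rangle^2}\ge\Lambda/(\sqrt2M).
\]
Each block contains label $c$ once, so the primitive of $(\mathbf 1_{E_c}-1/C)\varphi_d$ is bounded by $1/M$ in absolute value. For fixed $R$ and large $d$, the function $\mathbf 1_{[-R,R]}\psi/\varphi_d$ has total variation at most $A_R/\varsigma$, where $A_R$ depends only on $R$. Integration by parts gives $|\int_{-R}^R(\mathbf 1_{E_c}-1/C)\psi|\le A_R/(\varsigma M)$. Hence
\[
\Pr[Z\in E_c,Z'\in E_c]\le C^{-2}+R^{-2}+\sqrt2A_R/\Lambda+O(1/d).
\]
Choose $R$, then $\Lambda$ and $d_0$, so that the last three terms sum to at most $\beta/C$.

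\subsection{Proof of Theorem~\ref{thm:achieve}}\label{app:achieve}
(a) Choose $\beta\le\eps/8$ so small that $1-2\beta>1/C+\beta$ and
\[
\KL\big(\mathrm{Bern}(1-2\beta)\,\|\,\mathrm{Bern}(1/C+\beta)\big)\ge(1-\delta/4)\ln C .
\]
Take $\eta$ and $\Lambda$ from Lemma~\ref{lem:table}. Consider one device in the round of the true table, and condition on $W^0$. Call $u\in\mathcal U$ \emph{near} if it lies within $\Lambda/M$ of $\pm W^0u_*$, and \emph{far} otherwise.

By Lemma~\ref{lem:table}(b) and Chernoff's bound, the probability that some far point has training error at most $2\beta$ is at most
\[
(3M/\eta)^dC^{-(1-\delta/4)(n-1)}\le C(3/\eta)^dC^{-\delta n/4}.
\]
By Hoeffding's inequality, the probability that the training and test errors of some near point differ by more than $\beta$ is at most $4(1+2\Lambda/\eta)^de^{-2\beta^2(n-1)}$. For $n\ge Ad$, these two probabilities sum to at most $\beta$.

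Lemma~\ref{lem:table}(a) provides a near point with test error at most $\beta$. Outside the two events, the minimizer therefore has training error at most $2\beta$, is near, and has test error at most $3\beta$. Its expected error is at most $4\beta\le\eps/2$.

Now condition on all initializations and all samples that were not held out. The score of a table is an average of $K$ independent indicators, and its mean is the average test accuracy of that round's classifiers. There are at most $C^M$ tables. Selecting the best score adds at most $\sqrt{2\ln(2C^M)/K}\le\eps/2$ to the expected average error.

(b) Draw the table uniformly, so that the blocks carry independent uniform permutations. Under every table, the block of a sample is uniform. With $N$ training samples, the test point thus falls in an unseen block with probability at least $1-NC/M$. The training likelihood does not involve the permutation of that block. Given the training data and the test input, the label is then uniform on the $m$ local classes. The average error is at least $(1-1/m)(1-NC/M)$. Finally, $NC/M\le2C\cdot C^{-\delta n/(2d)}\le\eps$ for $n\ge Ad$.

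\subsection{Proof of Theorem~\ref{thm:capacity}}\label{app:capacity}
\emph{Upper bound.} Fix $\eps,\delta\in(0,1)$. Let $n_*=d\ln d/\kappa$ and $N=\min\{n,\lfloor(1-\delta)n_*\rfloor\}$. Comparing each $p_f^N$ with the mixture $J^{-1}\sum_jq_j$ from Lemma~\ref{lem:codebook} gives $\KC(N)\le\eps N+\ln J$. If $N\le d$, then $\ln J$ is bounded. Otherwise $\ln J\le Ad^{1-\delta^2}$ and $n>d$. In both cases $\ln J=o(n)$.

Given the task and the earlier samples, each further sample has a density of the form $\pi(\nu)F$. By convexity, $\Ent(\pi(\nu)F)\le\kappa$, so each such sample adds at most $\kappa$ to the mutual information. Since $n-N\le(n-n_*)_++\delta n+1$,
\[
\KC(n)\le\kappa(n-n_*)_++(\eps+\kappa\delta)n+o(n).
\]
Let $\eps$ and $\delta$ tend to zero.

\emph{Lower bound.} Assume \eqref{eq:balanced}. We may suppose that $n\ge n_*$, so $n/d\to\infty$. Fix a small $\beta\in(0,1/4)$, let $M=C\lceil n/\beta^2\rceil$, and take $\eta$ from Lemma~\ref{lem:table} with accuracy $\beta^2$. Draw a uniform table $\tau$ and an independent $Q\sim\mu$. Let $\mathcal D$ consist of the $n$ rotated samples, and let $\hat u$ be a point of $\mathcal U$ nearest to $Qu_*$.

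Let $\mathcal E$ be the event that, for at least $(1-2\beta)n$ samples, the cells $\cell(\langle\hat u,x_i\rangle)$ lie in pairwise distinct blocks and are mapped to $y_i$ by $\tau$. A sample has the wrong cell with probability at most $\beta^2$. It shares its true block with another sample with probability at most $nC/M\le\beta^2$. Markov's inequality gives $\Pr[\mathcal E]\ge1-\beta$.

If $(\tau,\hat u)$ is instead drawn independently of $\mathcal D$, then $\tau$ is independent of $(\hat u,\mathcal D)$. A union bound over sets of samples shows that $\mathcal E$ then has probability at most $e^{nH_2(2\beta)}C^{-(1-2\beta)n}$, where $H_2$ is the binary entropy. By data processing,
\[
I(\tau,\hat u;\mathcal D)\ge(1-\beta)\,n\big[(1-2\beta)\ln C-H_2(2\beta)\big]-\ln2 .
\]
Moreover, $I(\tau;\mathcal D)\ge I(\tau,\hat u;\mathcal D)-\ln|\mathcal U|$, and
\[
\ln|\mathcal U|\le d\ln d+d\ln(n/d)+Ad=d\ln d+o(n).
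\]
The law of $\mathcal D$ depends on $\tau$ only through the local task, so $I(\tau;\mathcal D)\le\KC(n)$. Letting $\beta\to0$ completes the proof.

\begin{thebibliography}{99}
\bibitem{fedavg} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{kfl} Z. Chen, W. Yi, Y. Liu, and A. Nallanathan, ``Knowledge-aided federated learning for energy-limited wireless networks,'' arXiv:2209.12277, 2022.
\bibitem{fedproto} Y. Tan \emph{et al.}, ``FedProto: Federated prototype learning across heterogeneous clients,'' in \emph{Proc. AAAI}, 2022.
\bibitem{fedtgp} J. Zhang, Y. Liu, Y. Hua, and J. Cao, ``FedTGP: Trainable global prototypes with adaptive-margin-enhanced contrastive learning for data and model heterogeneity in federated learning,'' in \emph{Proc. AAAI}, 2024.
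\bibitem{wu} X. Wu \emph{et al.}, ``From coordinate matching to structural alignment: Rethinking prototype alignment in heterogeneous federated learning,'' arXiv:2605.05959, 2026.
\bibitem{fedtopo} Z. Ma \emph{et al.}, ``FedTopo: Relation-level topology sharing for model-heterogeneous federated learning,'' arXiv:2607.26801, 2026.
\bibitem{afonin} A. Afonin and S. P. Karimireddy, ``Towards model agnostic federated learning using knowledge distillation,'' in \emph{Proc. ICLR}, 2022.
\bibitem{ng} A. Y. Ng, ``Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance,'' in \emph{Proc. ICML}, 2004.
\bibitem{warmuth} M. K. Warmuth, W. Kot{\l}owski, and E. Amid, ``A case where a spindly two-layer linear network whips any neural network with a fully connected input layer,'' arXiv:2010.08625, 2020.
\bibitem{lza} Z. Li, Y. Zhang, and S. Arora, ``Why are convolutional nets more sample-efficient than fully-connected nets?'' in \emph{Proc. ICLR}, 2021.
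\bibitem{abbe} E. Abbe and E. Boix-Adser\`a, ``On the non-universality of deep learning: Quantifying the cost of symmetry,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{os} A. Orlitsky and A. T. Suresh, ``Competitive distribution estimation: Why is Good--Turing good,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{vv} G. Valiant and P. Valiant, ``Instance optimal learning of discrete distributions,'' in \emph{Proc. STOC}, 2016.
\bibitem{eklm} D. Ellis, G. Kindler, N. Lifshitz, and D. Minzer, ``Product mixing in compact Lie groups,'' arXiv:2401.15456.
\bibitem{szb} M. J. Song, I. Zadik, and J. Bruna, ``On the cryptographic hardness of learning single periodic neurons,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{zt} L. Zheng and D. N. C. Tse, ``Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{ov} F. Otto and C. Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, vol.~173, 2000.
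\bibitem{meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge Univ. Press, 2019.
\bibitem{ay} H. Araki and S. Yamagami, ``An inequality for Hilbert--Schmidt norm,'' \emph{Commun. Math. Phys.}, vol.~81, 1981.
\bibitem{hastings} M. B. Hastings, ``Random unitaries give quantum expanders,'' \emph{Phys. Rev. A}, vol.~76, 2007.
\bibitem{glmwz} M. G\"o\"os, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, ``Rectangles are nonnegative juntas,'' \emph{SIAM J. Comput.}, vol.~45, 2016.
\bibitem{cs} E. Croot and O. Sisask, ``A probabilistic technique for finding almost-periods of convolutions,'' \emph{Geom. Funct. Anal.}, vol.~20, 2010.
\bibitem{anderson} T. W. Anderson, \emph{An Introduction to Multivariate Statistical Analysis}, 3rd ed. Wiley, 2003.
\bibitem{df} P. Diaconis and D. Freedman, ``A dozen de Finetti-style results in search of a theory,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~23, 1987.
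\bibitem{cd} S. Chatterjee and P. Diaconis, ``The sample size required in importance sampling,'' \emph{Ann. Appl. Probab.}, vol.~28, 2018.
\bibitem{fk} A. Frieze and R. Kannan, ``Quick approximation to matrices and applications,'' \emph{Combinatorica}, vol.~19, 1999.
\bibitem{km} S. B. Korada and A. Montanari, ``Applications of the Lindeberg principle in communications and statistical learning,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{kemperman} J. H. B. Kemperman, ``On the Shannon capacity of an arbitrary channel,'' \emph{Indag. Math.}, vol.~77, 1974.
\bibitem{yb} Y. Yang and A. Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol.~27, 1999.
\end{thebibliography}
\end{document}
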